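# The Irreducible Offset of Approximate Koopman Embeddings: A Sharp Dimension Bound for Small-Gain Certificates at a Critical Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate Koopman embedding certifies a controller for a nonlinear plant through a residual bound with a proportional part and an offset. The first sets a loop gain $\theta$, and the second sets a floor $\nu$ on the certified ultimate bound. In this paper, we ask how small both can be made with $n_z$ observables. We consider smooth plants with full state output that a linear feedback stabilizes with one critical mode, which decays like $k^{-1/q}$. For every dictionary that recovers the state linearly, and for every controller, we prove

$$n_z\ge(1-o(1))\frac{q}{\pi^2}\Big(\log\frac1\theta\,\log\frac1\nu-\frac12\log^2\frac1\theta\Big),\qquad \nu\le\theta\to0 .$$

An explicit two-state plant attains this bound throughout the range. Every cascade with such a mode attains it when $\nu$ tends to zero before $\theta$. For these plants the offset cannot be removed at small loop gain, and the best floor decays exactly exponentially in $n_z$. For an example with an oscillatory critical mode, it decays only polynomially.

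## I. Introduction

### A. Motivation and Background

Willems' fundamental lemma [1] underlies predictive controllers that work directly on measured data and have robustness guarantees for linear time-invariant (LTI) plants [2]. The lemma extends to nonlinear plants with an exact Koopman linear embedding [3]. Taghieh and Park [4] propose to use an *approximate* embedding as a certificate that the controller never sees. They add an offset $c_0$ to the proportional residual bounds of [5]. A fixed-point argument then absorbs the proportional part and leaves an ultimate bound governed by $c_0$, which they call irreducible.

Whether a richer dictionary could remove this offset is left open. Plants with exact embeddings, of finite or infinite dimension, are characterized in [6], [7], and [7] also studies the bias caused by the linear input term. The dimension rule of [8] takes an approximation rate as an assumption. These results do not say how many observables a prescribed ultimate bound requires.

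The closest quantitative results belong to approximation theory, in the tradition of Zolotarev and Newman [9]. Power laws are approximated root-exponentially well by sums of exponentials [10]. Approximation over finite ranges is treated in [11], [12]. Most recently, [13, Theorem 3.2] showed that $(1+o(1))\log^2(1/\nu)/(2\alpha\pi^2)$ exponentials with positive rates are necessary and sufficient to approximate $t^{-\alpha}$ on $[1,\infty)$ with absolute error $\nu$.

A Koopman certificate has more freedom than such a sum. Its matrix may have complex and repeated eigenvalues, and its coefficients change with the initial state. It may also make an error proportional to that state, and it may use feedback to suppress its residual.

In this paper, we determine what this freedom is worth at a critical equilibrium. Our contributions are as follows: (i) for cascades with one critical mode, we construct embeddings with prescribed loop gain and floor (Theorem 1); (ii) we prove a lower bound with the same leading term, valid at small loop gain for every smooth plant with such a mode, every dictionary with linear state recovery and every controller (Theorem 4); (iii) we show by example that an oscillatory critical mode can make the dimension polynomial in $1/\nu$ (Theorem 5). At $\theta=0$ our constant agrees with [13]. The main new result is the two-parameter lower bound.

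### B. Notation

Norms are Euclidean or induced, $\operatorname{col}(\cdot)$ stacks vectors, and $h^k$ is the $k$-th iterate of a map $h$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the plant, its constraint sets and parameters declared fixed. They never depend on the embedding, $\theta$ or $\nu$. For $0\le\theta<1$ and $0<\nu<1$, put

$$a:=\log\frac1{\max\{\theta,\nu\}},\qquad b:=\log\frac1\nu,\qquad \Lambda:=ab-\frac{a^2}{2}. \tag{1}$$

Then $a\le b$ and $a^2/2\le ab/2\le\Lambda\le ab$. The symbol $o(1)$ refers to $a\to\infty$, uniformly in $b\ge a$.

## II. Plant Model

In this section, we describe the plants covered by the lower bound and the subclass on which it is attained.

### A. Dynamics with a Critical Mode

Consider

$$x_{k+1}=f(x_k,u_k),\qquad y_k=x_k\in\mathbb R^n, \tag{2}$$

with $f\in C^\infty$ and $f(0,0)=0$. The operating region $\mathcal X$ and the input set $\mathcal U$ are compact neighborhoods of the origin.

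Let $H$ be a smooth map with $H(0)=0$. Suppose that $DH(0)$ has a simple eigenvalue $1$, with unit left eigenvector $v$, and that its other eigenvalues lie in the open unit disk. The center manifold theorem [14] gives local maps $\iota$ and $g$ of a scalar variable, of any prescribed finite smoothness, with $\iota(0)=0$, $v^\top\iota(\zeta)=\zeta$ and $H\circ\iota=\iota\circ g$. We say that $H$ has a *critical mode of order $q$* if

$$g(\zeta)=\zeta-\mu\zeta^{q+1}+O(\zeta^{q+2}),\qquad \mu>0,\quad q\ge2\text{ even}. \tag{3}$$

We write $\alpha:=1/q$. By the reduction principle [14], the origin is then asymptotically stable. Moreover, there is $\lambda_*<1$ such that each small $x$ has a unique orbit $(\zeta_k)$ of $g$ with

$$\|H^k(x)-\iota(\zeta_k)\|\lesssim\lambda_*^k\|x\|. \tag{4}$$

Indeed, the distance to the manifold contracts geometrically while $g'$ is close to $1$, so one can take $\zeta_0=\lim_k g^{-k}(v^\top H^k(x))$.

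**Assumption 1 (Critical Stabilization).** For some matrix $K$, the map $x\mapsto f(x,Kx)$ has a critical mode of order $q$.

This is the classical critical case of feedback stabilization, which arises when the linearization has an uncontrollable marginal mode [15].

### B. Cascade Formulation

A *cascade* is a plant with $x=\operatorname{col}(\xi,w)$ and

$$\xi_{k+1}=F\xi_k+Gu_k+p(w_k),\qquad w_{k+1}=h(w_k). \tag{5}$$

We require that $(F,G)$ is stabilizable, that $\mathcal X=\mathcal X_\xi\times\mathcal W$ with $h(\mathcal W)\subset\mathcal W$, and that the origin is asymptotically stable for $h$ and attracts $\mathcal W$. We take $K=[K_\xi\ \ 0]$ with $F+GK_\xi$ Schur. Assumption 1 then holds whenever $h$ has a critical mode of order $q$.

Cascades are the most favorable case: (5) is the structure that [6] identifies with exact, possibly infinite-dimensional, embeddings. Our guiding example, with $q$ even and $\mathcal W=[-1,1]$, is

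$$\xi_{k+1}=2\xi_k+u_k+w_k,\qquad w_{k+1}=\frac{w_k}{(1+w_k^q)^{1/q}}. \tag{6}$$

Its second equation samples $\dot w=-w^{q+1}/q$ at unit intervals.

## III. Analysis of Approximate Koopman Embeddings for Cascades

### A. Embeddings and Certificates

**Definition 1 (Approximate Koopman Embedding [4]).** An embedding of dimension $n_z$ consists of a map $\Phi:\mathcal X\to\mathbb R^{n_z}$ and matrices $A,B,C$ such that $\Phi(0)=0$, $C\Phi(x)=x$, and the residual $e:=\Phi(f(x,u))-A\Phi(x)-Bu$ satisfies

$$\|e\|\le\epsilon_A\|\Phi(x)\|+\epsilon_B\|u\|+c_0 \tag{7}$$

whenever $x,f(x,u)\in\mathcal X$ and $u\in\mathcal U$.

There is no output residual, as in [4, Theorem 7]. We do not assume that $\Phi$ is continuous. Put $\kappa:=\sup_{x\ne0}\|\Phi(x)\|/\|x\|$, with $\kappa\epsilon_A:=0$ if $\epsilon_A=0$.

**Definition 2 (Small-Gain Certificate).** A gain $\gamma>0$ is *attainable* if, for every sequence with $\|d_k\|\le1$, some input sequence keeps the solution of

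$$z_{k+1}=Az_k+Bu_k+d_k,\qquad z_0=0, \tag{8}$$

within $\|Cz_k\|\le\gamma$ and $\|u_k\|\le\gamma$ for all $k$. A *$(\theta,\nu)$-certificate* is an embedding with an attainable gain such that

$$\gamma(\kappa\epsilon_A+\epsilon_B)\le\theta,\qquad \gamma c_0\le\nu. \tag{9}$$

Let $N(\theta,\nu)$ be the least dimension of such a certificate, or $\infty$ if none exists.

**Remark 1 (Interpretation of the Certificate).** Inequalities (7) and (9) give

$$\gamma\|e\|\le\theta\max\{\|x\|,\|u\|\}+\nu. \tag{10}$$

Suppose that $\theta<1$ and that $\gamma$ is attained by a linear feedback stabilizing (8). Taking upper limits in (10) shows that closed-loop trajectories which remain in $\mathcal X\times\mathcal U$ satisfy $\limsup\|x_k\|\le\nu/(1-\theta)$. This is the fixed-point argument of [4, Theorem 7] with a linear gain. The factor $\kappa$ converts the physical radius into the lifted one.

Definition 2 places no restriction on the controller, which may be nonlinear, data-driven or even noncausal. If a controller keeps the inputs and outputs of (8) below $\beta$ for all disturbances of size $\bar e$, then $\beta/\bar e$ is attainable by scaling.

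### B. Embeddings for Cascades with a Critical Mode

**Theorem 1 (Construction).** Consider a cascade in which $h$ has a critical mode of order $q$. Then

$$N(\theta,\nu)\le(1+o(1))\frac q{\pi^2}\Lambda+N_0(a), \tag{11}$$

where $N_0(a)<\infty$ does not depend on $b$. For the plant (6), the term $N_0(a)$ can be omitted. The certificates have $\epsilon_B=0$, and their gain is attained by $u=Ky$.

*Proof:* See the Appendix. ∎

The controller in Theorem 1 does not use the lifting. The observables counted by the leading term are Koopman eigenfunctions that vanish to infinite order at the equilibrium, of the kind familiar from the pitchfork bifurcation [16].

**Remark 2 (Removable Offsets).** If $Dh(0)$ is Schur, Step 2 of the Appendix with $J=0$ gives $N(\theta,0)<\infty$ for every $\theta>0$. The offset of the generator embedding in [4] is also removable. In the notation used there, it comes from Taylor remainders bounded by $(\Delta t\,\tilde\omega_k)^2\le\Delta t^2\omega_{\max}\|\bar z_k\|$. It can therefore be moved into $\epsilon_A$ at a cost of $O(\Delta t^2)$. The next section shows that a critical mode rules this out at small loop gain.

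## IV. Lower Bounds for Every Dictionary and Controller

### A. From Closed Loop to Prediction

An embedding may present a slow mode as controllable even though the plant's input has little effect on it. We first show that this cannot reduce the gain by more than a constant factor. Put $A_K:=A+BKC$.

**Lemma 2 (Feedback Cannot Hide the Residual).** Suppose that the origin of $x_{k+1}=f(x_k,Kx_k)$ is asymptotically stable. If $\theta$ and $\nu$ are below a constant depending only on the plant, $K$, $\mathcal X$ and $\mathcal U$, then every $(\theta,\nu)$-certificate satisfies

$$\sum_{l\ge0}\|CA_K^l\|\lesssim\gamma. \tag{12}$$

Consequently, every trajectory in $\mathcal X\times\mathcal U$ with $u_k=Kx_k$ satisfies

$$\|x_k-CA_K^k\Phi(x_0)\|\lesssim\theta\sup_{j\ge0}\|x_j\|+\nu,\qquad k\ge0. \tag{13}$$

*Proof:* There is $\delta>0$ such that the plant, started at $0$ and driven by $u_k=Kx_k+\tilde u_k$ with $\|\tilde u_k\|\le\delta$, stays in $\mathcal X\times\mathcal U$. To see this, choose a small closed ball whose unforced trajectories stay well inside the constraints and lie in the ball of half the radius at a common time. By uniform continuity, slightly forced trajectories are back in the original ball at that time, and the argument repeats.

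Fix a unit vector $v$ and a time $k$. Define

$$S:=\sum_{l<k}\|v^\top CA_K^l\|,\qquad \mathcal L(\tilde u):=\sum_{l<k}v^\top CA_K^lB\tilde u_{k-1-l}.$$

Choose $d_{k-1-l}$ of norm at most one with $v^\top CA_K^ld_{k-1-l}=\|v^\top CA_K^l\|$. Let $u,z$ be supplied by Definition 2, and set $\tilde u:=u-KCz$. Then $\|\tilde u_j\|\le c_K\gamma$, where $c_K:=1+\|K\|$. Also $v^\top Cz_k=S+\mathcal L(\tilde u)$, so

$$S\le\gamma+|\mathcal L(\tilde u)|.$$

Now drive the *true* plant from $0$ with the forcing $\delta\tilde u/(c_K\gamma)$. Let $\bar r$ bound the norms in $\mathcal X$ and $\mathcal U$. Unrolling the lifted dynamics and using (10) gives

$$\frac{\delta}{c_K\gamma}|\mathcal L(\tilde u)|\le\bar r+S\,\frac{\theta\bar r+\nu}{\gamma}.$$

If $c_K(\theta\bar r+\nu)\le\delta/2$, the last two inequalities yield $S\le2(1+c_K\bar r/\delta)\gamma$. Let $k\to\infty$ and sum over the coordinate vectors $v$ to obtain (12).

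Finally, $x_k-CA_K^k\Phi(x_0)=\sum_{l<k}CA_K^le_{k-1-l}$. Hence (13) follows from (10) and (12). ∎

**Remark 3 (Plants That Are Not Cascades).** Estimate (12) controls forced trajectories in the same way. If certificates exist for all $\theta,\nu>0$, then near the origin $x_k$ is a uniform limit of maps of the form "function of $x_0$ plus linear function of $\tilde u$". It therefore has that form itself. This is a local version of the property that characterizes the structure (5) in [6, Theorem 1]. Where it fails, $N(\theta,\nu)=\infty$ for small $\theta$ and $\nu$.

### B. The Cost of a Critical Mode

**Lemma 3 (Continuum of Decay Rates).** Let Assumption 1 hold and fix $r>0$. There is a trajectory in $\mathcal X\times\mathcal U$ with $u_k=Kx_k$ such that, for $k\ge1$, $\|x_k\|\lesssim k^{-\alpha}$ and

$$v^\top x_k=\int_0^\infty \mathrm e^{-k\omega}\rho(\omega)\,d\omega+O(k^{-\alpha-r}). \tag{14}$$

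Here $\rho\ge0$ is integrable, and $\rho(\omega)\gtrsim\omega^{\alpha-1}$ near $0$.

*Proof:* Take a sufficiently smooth center manifold and a small positive orbit $(\zeta_k)$ of $g$. Set $x_k:=\iota(\zeta_k)$. By (3), $\zeta_{k+1}^{-q}-\zeta_k^{-q}\to\mu q$, so $\zeta_k\sim(\mu qk)^{-\alpha}$.

We use the classical expansion of the Abel function [17]. For $j\ne0$, the leading term of $g(\zeta)^j-\zeta^j$ is $-j\mu\zeta^{j+q}$. That of $\log g(\zeta)-\log\zeta$ is $-\mu\zeta^q$. Fix an integer $J\ge qr$. Matching powers successively gives

$$T(\zeta)=\sum_{j=-q}^Jt_j\zeta^j+t'\log\zeta,\qquad T(g(\zeta))=T(\zeta)+1+O(\zeta^{J+q+1}),$$

with $t_{-q}=1/(\mu q)$ and $t_0$ free. The errors are summable along the orbit, so a suitable $t_0$ gives $T(\zeta_k)=k+O(k^{-r})$.

Put $\zeta=t^{-\alpha}V$, $X=t^{-\alpha}$ and $Y=t^{-1}\log t$. The equation $T(\zeta)=t$ becomes

$$\sum_jt_jV^jX^{j+q}+t'(X^q\log V-\alpha Y)=1.$$

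At $X=Y=0$ it has the simple root $V_0=(\mu q)^{-\alpha}$. Hence $V$ is analytic in $(X,Y)$ near zero. Truncate its Taylor series and use $(T^{-1})'(t)=O(t^{-\alpha-1})$. Up to $O(k^{-\alpha-r})$, this expresses $\zeta_k$ as $V_0k^{-\alpha}$ plus a finite combination of terms $k^{-\beta}\log^ik$ with $\beta>\alpha$.

Such a term is the Laplace transform of $(-\partial_\beta)^i[\omega^{\beta-1}/\Gamma(\beta)]$. The combined density is therefore asymptotic to $V_0\omega^{\alpha-1}/\Gamma(\alpha)$ as $\omega\to0$. Restrict it to an interval $(0,\omega_0)$ on which it is positive. This changes the transform by an exponentially small amount. ∎

**Theorem 4 (Dimension Required by a Critical Mode).** Let Assumption 1 hold and fix $r>0$. There is $c>0$ such that, whenever $a\ge c$,

$$N(\theta,\nu)\ge\frac{q-1/r}{\pi^2}\,\Lambda-c\,b\log a. \tag{15}$$

In particular, $N(\theta,\nu)\ge(1-o(1))\,q\Lambda/\pi^2$, and $N(\theta,0)=\infty$ for all sufficiently small $\theta$.

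The proof applies a filter that annihilates the nominal model and is nonnegative on the decay rates in (14). The filter must then be small at every time scale, and each of its zeros can contribute only a fixed amount to this. We localize the filter to one scale at a time. This avoids a loss of a factor $n_z$, which would make the estimate empty at fixed $\theta$.

*Proof:* Take a certificate of dimension $n_z$. We may assume $n_z\le qab$, since otherwise (15) holds already.

**Step 1: An annihilating filter.** Let $P$ be the monic polynomial of least degree with $v^\top CP(A_K)=0$. It is real and has degree at most $n_z$. By (12), $v^\top CA_K^k\to0$, so minimality forces its roots $\lambda_j$ into the open unit disk. For $\tau>\mathrm e$, define

$$\mathcal B(\lambda):=\prod_j\frac{\lambda-\lambda_j}{1-\bar\lambda_j\lambda},\qquad s:=\frac{1-\lambda}{1+\lambda},\qquad \chi_\tau:=\frac{\tau s}{(1+\tau s)^2}.$$

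We regard these as functions of either $\lambda$ or $s$. Write

$$Q_\tau(\lambda):=\mathcal B^2\chi_\tau=\sum_{k\ge0}Q_{\tau,k}\lambda^k,\qquad W(\tau):=\sum_k|Q_{\tau,k}|.$$

The function $Q_\tau$ is holomorphic near the closed unit disk. It is nonnegative on $[0,1]$, because $\mathcal B$ is real there. Since it is divisible by $P$,

$$\sum_kQ_{\tau,k}\,v^\top CA_K^k=0. \tag{16}$$

**Step 2: One time scale.** Put $t:=\lceil\tau\rceil$. Apply (13) to the trajectory of Lemma 3, restarted at $x_t$. Take the $v$-component, multiply by $Q_{\tau,k}$ and sum over $k$. By (14) and (16),

$$\int_0^\infty Q_\tau(\mathrm e^{-\omega})\,\mathrm e^{-t\omega}\rho(\omega)\,d\omega\lesssim W(\tau)\big(\theta\tau^{-\alpha}+\nu+\tau^{-\alpha-r}\big).$$

The integrand is nonnegative, so we may keep only the range $1/\tau\le s\le\mathrm e/\tau$, where $s=\tanh(\omega/2)$. For $\tau$ above a constant $\tau_0$, on this range we have $\chi_\tau\gtrsim1$, $\mathrm e^{-t\omega}\gtrsim1$ and $\rho\,d\omega\gtrsim\tau^{-\alpha}ds/s$.

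Write $\tau=\mathrm e^\sigma$ and $E(\sigma):=\min\{a,\ b-\alpha\sigma,\ r\sigma\}$. For a constant $c_1\ge1$ we obtain

$$\int_{1/\tau}^{\mathrm e/\tau}\mathcal B^2\,\frac{ds}s\le c_1W(\tau)\,\mathrm e^{-E(\sigma)}.$$

The measure $ds/s$ has mass one on this range. Jensen's inequality gives

$$E(\sigma)\le2\int_{1/\tau}^{\mathrm e/\tau}\log\frac1{|\mathcal B|}\,\frac{ds}s+\log\big(c_1W(\tau)\big). \tag{17}$$

**Step 3: The contribution of the zeros.** This step follows Newman [9]. Let $s_j$ be the image of $\lambda_j$. For $s>0$, the corresponding factor of $\mathcal B$ has modulus

$$1\ge\frac{|s-s_j|}{|s+\bar s_j|}\ge\frac{\big|s-|s_j|\big|}{s+|s_j|}.$$

Since $\int_0^\infty\log\big|\frac{s+1}{s-1}\big|\frac{ds}s=\frac{\pi^2}2$, it follows that

$$2\int_0^\infty\log\frac1{|\mathcal B|}\,\frac{ds}s\le\pi^2n_z. \tag{18}$$

**Step 4: The average size of the filter.** Hardy's inequality [18] states that $\sum_k|\varphi_k|/(k+1)\le\frac12\oint|\varphi|\,|d\lambda|$ for $\varphi=\sum_k\varphi_k\lambda^k\in H^1$, with the integral over the unit circle. We apply it to $dQ_\tau/d\lambda$.

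On the circle, $|\mathcal B|=1$ and $s=i\eta$ with $\eta$ real. Hence, with primes denoting derivatives in $\lambda$,

$$|\chi_\tau|=\frac{\tau|\eta|}{1+\tau^2\eta^2},\qquad \oint|\chi_\tau'|\,|d\lambda|=\int_{\mathbb R}\frac{d\eta}{1+\eta^2}=\pi.$$

Together with $|Q_{\tau,0}|\le1/4$, this gives

$$W(\tau)\le2+\oint|\chi_\tau|\,|\mathcal B'|\,|d\lambda|.$$

Now $\int_0^\infty|\chi_\tau|\,d\tau/\tau=\pi/2$ for $\eta\ne0$, and $\oint|\mathcal B'|\,|d\lambda|=2\pi\deg P$. For $I:=[\log\tau_0,\,qb]$ we therefore have

$$\int_IW(\mathrm e^\sigma)\,d\sigma\le2|I|+\pi^2n_z.$$

For large $a$ we have $|I|\ge qb/2$, and hence $n_z/|I|\le2a$. A second use of Jensen's inequality yields

$$\int_I\log\big(c_1W(\mathrm e^\sigma)\big)\,d\sigma\le|I|\log\big(c_1(2+2\pi^2a)\big)\lesssim b\log a. \tag{19}$$

**Step 5: Summing over time scales.** Integrate (17) over $I$. Each $s$ is counted for a set of $\sigma$ of length at most one. By (18) and (19),

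$$\int_IE(\sigma)\,d\sigma\le\pi^2n_z+O(b\log a).$$

On the other hand,

$$\int_0^{qb}\min\{a,b-\alpha\sigma\}\,d\sigma=q\Lambda.$$

Including $r\sigma$ in the minimum removes at most $\int_0^\infty(a-r\sigma)_+\,d\sigma=a^2/(2r)\le\Lambda/r$. Omitting $[0,\log\tau_0]$ removes $O(a)$. This proves (15).

The asymptotic form follows because $b\log a=o(1)\Lambda$ and $r$ is arbitrary. A $(\theta,0)$-certificate is a $(\theta,\nu)$-certificate for every $\nu$. For $r=1$ and small fixed $\theta$, the right side of (15) diverges as $\nu\to0$, so no such certificate exists. ∎

*Application to Cascades:* For the plant (6), Theorems 1 and 4 give

$$\boxed{\,N(\theta,\nu)=(1+o(1))\,\frac q{\pi^2}\Big(ab-\frac{a^2}2\Big)\,} \tag{20}$$

however $\theta$ and $\nu$ tend to zero. For every cascade in which $h$ has a critical mode of order $q$, they give

$$\lim_{\theta\to0}\ \limsup_{\nu\to0}\left|\frac{N(\theta,\nu)}{\log(1/\theta)\log(1/\nu)}-\frac q{\pi^2}\right|=0. \tag{21}$$

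This constant depends on neither the state dimension nor the coupling $p$.

**Remark 4 (What the Proportional Structure Buys).** A uniform residual bound, as in [4, Theorem 4], corresponds to $\theta=0$. By (20), the best floor for (6) with $n_z$ observables is then

$$\nu=\exp\big(-(1+o(1))\,\pi\sqrt{2n_z/q}\big).$$

With a small fixed loop gain, as in [4, Theorem 7], the best floor decays exponentially in $n_z$. Its rate is asymptotic to $\pi^2/(q\log(1/\theta))$ as $\theta\to0$. No choice of dictionary or controller improves on this. Since the scheme of [4] uses a past window of $n_z$ steps, the bound also applies to that window.

These are limits on what can be *certified*. The plant itself converges under $u=Kx$, at an algebraic rate. Theorem 4 makes no claim for loop gains close to one.

### C. Polynomial Bounds for an Oscillatory Mode

The logarithmic cost in Theorem 1 does not extend to all cascades. It can fail when the frequency of a weakly damped oscillation depends on its amplitude. Identify $\mathbb R^2$ with $\mathbb C$, let $\mathcal W=\{|w|\le1/2\}$, and consider

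$$\xi_{k+1}=2\xi_k+u_k+\operatorname{Re}w_k,\qquad w_{k+1}=(1-|w_k|^q)\,\mathrm e^{i|w_k|^2}w_k. \tag{22}$$

**Theorem 5 (Oscillatory Critical Mode).** Let $q\ge4$ be even. For the plant (22) and all sufficiently small $\theta\ge0$ and $\nu>0$,

$$\nu^{-(q/2-1)}\lesssim N(\theta,\nu)\lesssim\nu^{-q}.$$

*Proof:* We have $|h^M(w)|\lesssim M^{-1/q}$ on $\mathcal W$. Step 2 of the Appendix with $J=0$ therefore gives the upper bound.

For the lower bound, take $u=-2\xi$, $\xi_0=0$ and real $w_0\in[\eta,2\eta]$. Then $\sup_k\|x_k\|\le2w_0$, and

$$|w_k|=w_0\big(1+O(k\eta^q)\big),\qquad \arg w_k=kw_0^2+O(k^2\eta^{q+2}).$$

Put $L:=\lfloor\delta\eta^{-1-q/2}\rfloor$, with $\delta$ a small constant. Then $|w_k/w_0-\mathrm e^{ikw_0^2}|\le1/4$ for $k<L$.

By (13), the vector $(w_k/w_0)_{k<L}$ lies entrywise within $O(\theta+\nu/\eta)$ of a subspace of $\mathbb C^L$. This subspace has dimension at most $n_z$ and does not depend on $w_0$. The error is at most $1/4$ if $\theta$ is small and $\eta$ is a large constant multiple of $\nu$.

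Now restrict to $w_0^2\in(2\pi/L)\mathbb Z$. The vectors $L^{-1/2}(\mathrm e^{ikw_0^2})_{k<L}$ are orthonormal, and there are at least $3\eta^2L/(2\pi)-1$ of them. Each lies within $1/2$ of the subspace, so its projection has squared norm at least $3/4$. Taking the trace of the projection gives

$$n_z\ge\frac34\Big(\frac{3\eta^2L}{2\pi}-1\Big)\gtrsim\nu^{1-q/2}.\qquad∎$$

## V. Conclusion

For smooth plants with full state output and one critical mode, the offset of a Koopman certificate with small loop gain cannot be removed. The required dimension is at least $(1-o(1))\,q\Lambda/\pi^2$ for every controller and every dictionary with linear state recovery. An explicit plant attains this bound in every regime, and all cascades with such a mode attain it in the iterated limit (21). The exact exponent for oscillatory modes and the case of partial measurements remain open.

## Appendix: Proof of Theorem 1

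Adding a constant to both $a$ and $b$ changes $\Lambda$ by $O(b)=o(1)\Lambda$. Constant factors in $(\theta,\nu)$ can therefore be ignored.

**Step 1: Exponential sums.** We claim that there are $J\le(1+o(1))\,q\Lambda/\pi^2$ pairs $\rho_j,\omega_j>0$ with

$$\Big|t^{-\alpha}-\sum_{j=1}^J\rho_j\mathrm e^{-\omega_jt}\Big|\le\mathrm e^{-a}t^{-\alpha}+\mathrm e^{-b},\qquad t\ge1. \tag{23}$$

We use the trapezoidal rule as in [11], with a tapered node density as in [13], [19]. Start from

$$t^{-\alpha}=\int_{\mathbb R}\Theta(\sigma)\,d\sigma,\qquad \Theta(\sigma):=\frac{\exp(-\alpha\sigma-t\mathrm e^{-\sigma})}{\Gamma(\alpha)}.$$

Fix $0<\delta<\pi/2$ and an integer $n_b\ge1$. Put $\ell:=qb/n_b$ and, for $-1\le i<n_b$,

$$I_i:=[i\ell,(i+1)\ell],\qquad \psi_i(\sigma):=\pi^{-1/2}\int_{I_i}\mathrm e^{-(\sigma-\sigma')^2}d\sigma'.$$

The function $1-\sum_i\psi_i$ is the same integral over $\sigma'>qb$ and $\sigma'<-\ell$. Use $\Theta\lesssim\mathrm e^{-\alpha\sigma}$ for the first part and $\Theta\lesssim\mathrm e^{n_b\sigma}$ for the second. This gives $\int\Theta\,(1-\sum_i\psi_i)\lesssim\mathrm e^{-b}$.

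In the strip $|\operatorname{Im}\sigma|\le\delta$ we have

$$|\psi_i(\sigma)|\le\mathrm e^{\delta^2}\psi_i(\operatorname{Re}\sigma),\qquad |\Theta(\sigma)|\lesssim\exp\big(-\alpha\operatorname{Re}\sigma-t\cos\delta\;\mathrm e^{-\operatorname{Re}\sigma}\big).$$

Thus the integrals of $|\Theta\psi_i|$ along horizontal lines are bounded by some $M_i\lesssim\min\{t^{-\alpha},\mathrm e^{-\alpha i\ell}\}$. For a function holomorphic in this strip, decaying uniformly at infinity and with line integrals at most $M_i$, the trapezoidal rule with step $\Delta$ has error at most $2M_i/(\mathrm e^{2\pi\delta/\Delta}-1)$ [20, Theorem 5.1].

Choose $\Delta_i:=2\pi\delta/a_i$, where $a_i:=\min\{a,b-\alpha i\ell\}\ge a/n_b$. The error is then $O(\mathrm e^{-a}t^{-\alpha}+\mathrm e^{-b})$.

Discard the nodes at distance more than $\sqrt b$ from $I_i$. At these nodes $\psi_i\le\mathrm e^{-b}$. The full trapezoidal sum of the unimodal function $\Theta$ is $O(1)$, so this costs $O(\mathrm e^{-b})$.

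Each remaining node contributes one exponential in $t$. Since $a_i$ is nonincreasing, $\ell\sum_ia_i\le q\Lambda+2a\ell\le(1+4/n_b)\,q\Lambda$. Therefore

$$J\le\sum_i\Big(1+\frac{(\ell+2\sqrt b)\,a_i}{2\pi\delta}\Big)\le\Big(1+\frac4{n_b}+o(1)\Big)\frac{q\Lambda}{2\pi\delta}.$$

The constant in the error is removed by shifting $a$ and $b$. Since $n_b$ and $\delta<\pi/2$ are arbitrary, (23) follows.

**Step 2: From eigenfunctions to a certificate.** Write any cascade as

$$x_{k+1}=A_0x_k+B_0u_k+\Psi(w_k),$$

with $A_0=\operatorname{diag}(F,0)$, $B_0=\operatorname{col}(G,0)$ and $\Psi=\operatorname{col}(p,h)$. Let $\phi:\mathcal W\to\mathbb R^J$ be bounded by a multiple of $\|w\|$ and satisfy $\phi\circ h=D\phi$ with $D$ Schur. Suppose that, for some $M\ge1$ and some matrix $\Xi$,

$$R:=\Psi\circ h^M-\Xi\phi\quad\text{satisfies}\quad\|R(w)\|\lesssim\theta\|w\|+\nu. \tag{24}$$

We claim that there is an $(O(\theta),O(\nu))$-certificate of dimension $J+(M+2)n$. For $\varepsilon>0$, take

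$$\Phi(x):=\operatorname{col}\big(x,\ \varepsilon\Psi(w),\dots,\varepsilon\Psi(h^{M-1}(w)),\ \varepsilon\phi(w),\ \varepsilon^2R(w)\big).$$

Call these blocks $z^x,z^0,\dots,z^{M-1},z^\phi,z^R$. Let $C$ select $z^x$, and define $A,B$ by

$$\begin{aligned}
z^x&\mapsto A_0z^x+B_0u+\varepsilon^{-1}z^0, & z^i&\mapsto z^{i+1}\quad(i<M-1),\\
z^{M-1}&\mapsto\Xi z^\phi+\varepsilon^{-1}z^R, & z^\phi&\mapsto Dz^\phi,\qquad z^R\mapsto0.
\end{aligned}$$

Every block propagates exactly except the last, whose residual is $\varepsilon^2R(h(w))$. Since $\|h(w)\|\lesssim\|w\|\le\|\Phi(x)\|$, inequality (7) holds with $\epsilon_A\lesssim\varepsilon^2\theta$, $\epsilon_B=0$ and $c_0\lesssim\varepsilon^2\nu$.

Under $u=Kz^x$ the nominal matrix is block triangular and Schur. In (8) we have $\|z^R_k\|\le1$, and hence $\|z^0_k\|\le\varepsilon^{-1}+c'$. Here $c'$ depends on $M,\Xi,D$ but not on $\varepsilon$. For sufficiently small $\varepsilon$, a gain $\gamma\lesssim\varepsilon^{-2}$ is therefore attainable, with a constant that depends only on $A_0,B_0,K$. Also $\kappa\le2$ for small $\varepsilon$. The powers of $\varepsilon$ cancel in (9), which proves the claim.

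**Step 3: The plant (6).** The function $T(w):=w^{-q}\ge1$ satisfies $T\circ h=T+1$. Put

$$\phi_j(w):=\rho_j\operatorname{sgn}(w)\,\mathrm e^{-\omega_jT(w)},\qquad\phi_j(0):=0.$$

Then $\phi_j\circ h=\mathrm e^{-\omega_j}\phi_j$. Since $h^i(w)=\operatorname{sgn}(w)(T(w)+i)^{-\alpha}$, estimate (23) gives

$$\Big|h^i(w)-\sum_j\mathrm e^{-i\omega_j}\phi_j(w)\Big|\le\mathrm e^{-a}|w|+\nu\le\theta|w|+2\nu,\qquad i=1,2.$$

This is (24) with $M=1$. The resulting dimension is $J+6$.

**Step 4: General cascades.** Define $T$ as a bounded function on one fundamental interval of $g$ on each side of $0$, and extend it toward $0$ by $T\circ g=T+1$. Since $g(\zeta)^{-q}-\zeta^{-q}\to\mu q$, we have $|\zeta|\sim(\mu q\,T(\zeta))^{-\alpha}$ as $\zeta\to0$.

The iterates of $h$ converge to $0$ uniformly on $\mathcal W$. After a fixed number of steps, (4) therefore assigns an orbit $\zeta_k(w)$ to every $w\in\mathcal W$. It satisfies $|\zeta_k(w)|\lesssim\|w\|$ and tends to $0$ uniformly in $w$. By uniqueness, $\zeta_k(h(w))=g(\zeta_k(w))$. For large $M$, set

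$$\phi_j(w):=\rho_j\operatorname{sgn}(\zeta_M(w))\,\mathrm e^{-\omega_jT(\zeta_M(w))},$$

with value $0$ where $\zeta_M(w)=0$. Again $\phi_j\circ h=\mathrm e^{-\omega_j}\phi_j$, and $\phi_j$ is bounded by a multiple of $\|w\|$.

Let $v_*:=(\mu q)^{-\alpha}D\Psi(0)\,\iota'(0)$. By (4) and Taylor's theorem,

$$\big\|\Psi(h^M(w))-v_*\operatorname{sgn}(\zeta_M)\,T(\zeta_M)^{-\alpha}\big\|\le\eta_M\|w\|,\qquad\eta_M\to0.$$

Choose $M=M(a)$ so large that $\eta_M\le\mathrm e^{-a}$ and $T(\zeta_M)\ge1$. Since $T(\zeta_M)^{-\alpha}\lesssim\|w\|$, estimate (23) gives (24). Step 2 now yields (11) with $N_0(a)=(M(a)+2)n$. ∎
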